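# Large deviations at anomalous speeds for Feynman–Kac particle models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the logarithmic asymptotics, constants included, of the time-uniform deviation probabilities of genetic particle models with multinomial selection, for two classes of noncompact models.

The first is the bootstrap filter of a linear Gaussian model with a stable drift matrix, nondegenerate signal noise and bounded observations. A time-uniform Hoeffding inequality holds if and only if the drift is nilpotent on the unobservable subspace. For an invertible drift, this means observability. Otherwise the deviation probabilities of $N$ particles decay at speed $N/\log N$, with an explicit arcsine rate.

In the second class, a regular model (for instance a strongly mixing one) carries an independent coordinate that selection ignores. When this coordinate returns steadily from infinity and satisfies a tail condition, we obtain a variational formula. It gives the speed $N^{\beta/2}$ for Langevin mutations in a potential proportional to $|z|^\beta$, $1<\beta<2$. Both results come from a large deviation theorem for the genealogy of regular models.

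## 1. Introduction

### 1.1. Feynman–Kac particle models

Consider a measurable space $E$, a probability measure $\eta_0$, Markov kernels $(M_n)_{n\ge1}$ and potentials $G_n:E\to(0,1]$. The associated Feynman–Kac flow is
$$
\eta_{n+1}=\Phi_{n+1}(\eta_n),\qquad \Phi_{n+1}(\mu)(f)=\frac{\mu(G_n\,M_{n+1}f)}{\mu(G_n)} .
$$
If $G_n$ is a likelihood, then $\eta_n$ is the optimal predictor of a hidden signal. If $G_n$ is a survival probability, then $\eta_n$ is the law of a chain conditioned on survival, and its limit describes a ground state.

The genetic particle model starts from $N$ independent samples $\xi_0^i$ of $\eta_0$. Each particle of generation $n+1$ independently picks a parent $\xi_n^j$ with probability proportional to $G_n(\xi_n^j)$, and then moves according to $M_{n+1}$. This is the bootstrap filter of signal processing and the basic diffusion Monte Carlo scheme of physics. We set $\eta_n^N=N^{-1}\sum_i\delta_{\xi^i_n}$ and study
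$$
\Pi_N(\varepsilon):=\sup_{n\ge0}\ \sup_{f:E\to[0,1]}\mathbb P\big(|\eta^N_n(f)-\eta_n(f)|>\varepsilon\big),\qquad 0<\varepsilon<1 .
$$

All functions are measurable, and $\|\cdot\|$ is the uniform norm. The $\sigma$-field $\mathcal F_n$ records positions and parents up to time $n$. The positive constants $c,C$ may change from line to line, and never depend on $N$ or on time. We use the normalized operators
$$
Q_n(x,dy)=\frac{G_{n-1}(x)M_n(x,dy)}{\eta_{n-1}(G_{n-1})},\qquad Q_{p,n}=Q_{p+1}\cdots Q_n ,
$$
so that $\eta_pQ_{p,n}=\eta_n$.

### 1.2. Description of the main results

Under a strong mixing condition, Del Moral and Rio [6] proved Bennett, Bernstein and Hoeffding inequalities with constants independent of time. In particular,
$$
\Pi_N(\varepsilon)\le Ce^{-cN\varepsilon^2}.\tag{1.1}
$$
Their condition excludes linear Gaussian models. On noncompact spaces, the long time behavior of the asymptotic variance was controlled in [7, 14]. Time-uniform moment bounds were obtained in [1], and at the rate $N^{-1/2}$ by Del Moral, Gerber and Jasra [4]. For confining potentials, Del Moral and Gerber [3] proved high probability bounds with a logarithmic dependence on the horizon. Journel and Rousset [11] proved a continuous time version of (1.1) under uniform ergodicity assumptions, which rule out the Ornstein–Uhlenbeck process. They left open the question of sharp concentration without such uniformity.

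We answer the discrete time form of this question for two classes of models. At a fixed time, large deviations have speed $N$ (see [5]). Uniformly in time the speed can be smaller, and the rate is then governed by the genealogy.

**Definition 1.1.** A model is *regular* if there are functions $h_n\ge0$ and constants $c,C>0$, $\kappa\in(0,1)$ such that, for all $p\le n$, $N\geq 1$ and bounded $f$,
$$
\|Q_{p,n}f-h_p\,\eta_n(f)\|\le C\kappa^{n-p}\|f\|,\tag{H1}
$$
$$
\mathbb P\big(\eta^N_n(h_n)<c\big)\le Ce^{-cN}.\tag{H2}
$$
A model on $E$ is an *extension* of a base model $(\eta_0',G'_n,M'_n)$ on $E'$ if some map $\pi:E\to E'$ sends $\eta_0$ to $\eta'_0$ and satisfies $G_n=G'_n\circ\pi$ and $M_n(f\circ\pi)=(M_n'f)\circ\pi$. We identify a *base function* $f$ with $f\circ\pi$.

The mixing models of [6] are regular (Section 2.1), and regular models satisfy (1.1) (Corollary 3.2). For an extension of a regular model we have $h_p=\lim_nQ_{p,n}1$. We put
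$$
\sigma_n^2=\eta_n(h_n^2),\qquad \tau_{p,k}=\sum_{q=p+1}^{p+k}\sigma_q^2,\qquad \bar\sigma^2=\lim_{k\to\infty}\frac1k\sup_p\tau_{p,k}.
$$
By subadditivity, the limit exists and equals the infimum over $k$. All our results involve the function
$$
I(\theta)=2\arcsin^2\sqrt\theta,\qquad 0\le\theta\le1 .
$$

The first theorem concerns the linear Gaussian model on $\mathbb R^d$,
$$
M_n(x,\cdot)=\mathcal N(Ax,R),\qquad G_n(x)=\exp\big(-\tfrac12|y_n-Bx|^2\big).\tag{1.2}
$$
Its unobservable subspace is $\mathcal U=\bigcap_{0\le j<d}\ker(BA^j)$. Let $\varrho$ be the spectral radius of $A$ restricted to $\mathcal U$, with $\varrho=0$ if $\mathcal U=\{0\}$.

**Theorem 1.2.** *Suppose that $A$ has spectral radius less than $1$, $R$ is positive definite, $\eta_0$ is Gaussian and $(y_n)$ is bounded. Then (1.2) is an extension of a regular model.*

- *If $\varrho=0$, the Hoeffding inequality (1.1) holds.*
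- *If $\varrho>0$, then for every $\varepsilon\in(0,1)$,*
$$
\lim_{N\to\infty}\frac{\log N}{N}\,\log\Pi_N(\varepsilon)=-\frac{4\log(1/\varrho)}{\bar\sigma^2}\,\arcsin^2\sqrt\varepsilon .
$$

*In particular, for invertible $A$, (1.1) holds if and only if $(A,B)$ is observable.*

The lower bound comes from the following scenario. One particle is thrown to distance $N^{1/2-o(1)}$ along $\mathcal U$, at a negligible cost. Its descendants need about $\log N/(2\log(1/\varrho))$ generations to come back, and selection does not notice where they are. Meanwhile resampling turns them into a fraction $\varepsilon$ of the population.

In general, the cost of the excursion competes with the cost of growing the family. Let $P$ be a Markov kernel on a space $\mathsf Z$, with invariant probability $\nu$, and let $T:\mathsf Z\to[0,\infty)$. One should think of $T$ as the time needed to return from far away. Put $J(t)=-\log\nu(T>t)$ and assume the following.

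- **(T1)** For every $\gamma>0$, as $t\to\infty$,
$$\sup_{T(z)\le t}P(z,T>t-1+\gamma)+\sup_{T(z)\ge t}P(z,T<t-1-\gamma)=O(t^{-2}).$$
- **(T2)** For every $t$, $\ \sup_{T(z)\le t}\|P^k(z,\cdot)-\nu\|_{\rm tv}\to0$ as $k\to\infty$.
- **(T3)** For some $r>0$ and all large $t$, $\ t^{1+r}\le J(t)\le e^{t/r}$.

**Theorem 1.3.** *Let $(\eta'_0,G'_n,M'_n)$ be regular and assume (T1)–(T3). Consider the model with $\eta_0=\eta_0'\otimes\nu$, $M_n=M'_n\otimes P$ and $G_n(x,z)=G'_n(x)$. Then, for every $\varepsilon\in(0,1)$, as $N\to\infty$,*
$$
-\log\Pi_N(\varepsilon)\ \sim\ \Lambda_N:=\inf_{t>0}\Big\{\frac{N\,I(\varepsilon)}{\bar\sigma^2\,t}+J(t)\Big\}.
$$

Both proofs rest on the analysis behind the next theorem. Let $\Theta_{p,k}$ be the largest fraction of generation $p+k$ that descends from a single particle of generation $p$.

**Theorem 1.4.** *Consider a regular model, $\theta\in(0,1]$ and $c_0>0$. Let $p=p(N)$ be arbitrary, and let $k=k(N)$ satisfy $c_0\log N\le k\le N^{1/2-c_0}$. Then*
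$$
-\log\mathbb P(\Theta_{p,k}\ge\theta)\sim \frac{N\,I(\theta)}{\tau_{p,k}} .
$$
*In particular, all ancestral lines coalesce within these $k$ generations with probability $\exp\{-(\pi^2/2+o(1))N/\tau_{p,k}\}$.*

Several ingredients are classical. The angle $\arcsin\sqrt\theta$ and the weighting of individuals by a reproductive value, here $h_n$, go back to Fisher [8]. The same angle is the intrinsic distance of Fleming–Viot diffusions [13], whose large deviations were studied in [2]. Kingman and Wright–Fisher limits for populations with selection or structure are the subject of [12] and [9]. Such weak limits do not control probabilities of order $e^{-N/k}$. The splitting into a martingale and a quadratic remainder follows [6]. We do not treat other selection schemes, continuous time, or unbounded observation sequences.

Section 2 gives examples, and Section 3 draws some consequences of regularity. Section 4 analyzes the growth of a family and proves Theorem 1.4. Theorems 1.2 and 1.3 are proved in Section 5. The Appendix contains a steering lemma and the computations specific to each model.

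## 2. Some illustrative examples

### 2.1. Mixing models

Condition (H1) holds as soon as
$$
\sup_n\|Q_n1\|<\infty\qquad\text{and}\qquad\|Q_{p,n}(f-\eta_n(f))\|\le C\kappa^{n-p}\|f\| .\tag{2.1}
$$
Indeed $Q_{p,n+1}1-Q_{p,n}1=Q_{p,n}(Q_{n+1}1-1)$, so $Q_{p,n}1$ converges geometrically to some $h_p$.

Suppose that the model is time homogeneous, that $\inf G>0$, and that $M^m(x,\cdot)\ge c\,M^m(y,\cdot)$ for some $m$ and all $x,y$. By [6, Appendix A.3], the ratios $Q_{p,n}1(x)/Q_{p,n}1(y)$ are bounded, and the oscillation of $Q_{p,n}f/Q_{p,n}1$ is at most $C\kappa^{n-p}\|f\|$. This gives (2.1) and $\inf_{n,x}h_n(x)>0$. The model is therefore regular.

### 2.2. Harmonic oscillators

Take $y_n=0$ in (1.2). Then $\eta_n\to\mathcal N(0,P_\infty)$, where $P_\infty$ is the steady state covariance of the Kalman predictor. Also $h_n(x)$ is proportional to $e^{-x'Sx/2}$, where $S$ is the limit of the recursion
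$$S_0=0,\qquad S_{k+1}=B'B+A'S_k(\mathrm{Id}+RS_k)^{-1}A .$$
The constant in Theorem 1.2 is thus
$$
\bar\sigma^2=\frac{\det(\mathrm{Id}+P_\infty S)}{\sqrt{\det(\mathrm{Id}+2P_\infty S)}} .
$$
For $B=0$ we get $\bar\sigma=1$. So resampling alone destroys Hoeffding's inequality for a Gaussian autoregression.

### 2.3. Langevin mutations

Let $a>0$ and $1<\beta<2$, and let $P$ be the kernel of
$$
Z_{n+1}=Z_n-a\operatorname{sign}(Z_n)|Z_n|^{\beta-1}+W_{n+1},\qquad W_n\sim\mathcal N(0,1).
$$
In Appendix A.3 we check (T1)–(T3) and deduce from Theorem 1.3 that, over any regular base,
$$
\lim_{N\to\infty}N^{-\beta/2}\log\Pi_N(\varepsilon)=-\frac{4a}{\beta}(2-\beta)^{\beta-1}\Big(\frac{\arcsin\sqrt\varepsilon}{\bar\sigma}\Big)^{\beta}.\tag{2.2}
$$

## 3. Some consequences of regularity

In Sections 3, 4 and 5.1, the model is an extension of a regular model. We write $\mu_n=\eta_n^N$ and $\hat\mu_n=\Phi_n(\mu_{n-1})$, with $\hat\mu_0=\eta_0$. By (H1), there is $H\ge1$ such that
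$$
h_p\le H,\quad Q_{p,n}1\le H,\quad Q_{p,n}h_n=h_p,\quad\eta_p(h_p)=1,\quad 1\le\sigma_p^2\le H .
$$
A family of events is *negligible* if its probabilities are at most $Ce^{-cN}$, with constants depending only on the model and on fixed precision parameters.

We use Freedman's inequality [10], revealing the particles one at a time. It states that a martingale $S$ started at $0$, with increments bounded by $b$, satisfies
$$\mathbb P(\exists m:\ |S_m|\ge x,\ \langle S\rangle_m\le v)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$

**Marks.** Fix a time $p$ and sets $F^{(q)}\subset E$ for $q\ge p$. Mark an $\mathcal F_p$-measurable set of particles of generation $p$, including all those in $F^{(p)}$. For $q>p$, mark a particle of generation $q$ if its parent is marked or if it lies in $F^{(q)}$.

From time $p$ on, positions and marks form a genetic particle model on $E\times\{0,1\}$. We keep the symbols $\mu_q,\hat\mu_q,Q_q$ for it, and put
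$$
L=E\times\{1\},\qquad a_q=\mu_q(h_q1_L),\qquad \iota_q=\sup_{x\notin F^{(q-1)}}Q_q(h_q1_{F^{(q)}})(x).
$$
Let $\iota$ be the sum of the $\iota_q$ over the time interval under study. The marks are *inherited* if all the sets $F^{(q)}$ are empty. In that case $\iota=0$.

**Lemma 3.1.** *Fix $\delta>0$ and $m\ge0$. For $\|f\|\le1$, the following events are negligible:*

*(a) $|\mu_n(f)-\eta_n(f)|>\delta$, if $f$ is a base function or if $n\le m$;*

*(b) $|\mu_{q+m}(f)-\mu_q(Q_{q,q+m}f)|>\delta$;*

*(c) $|\mu_{q+1}(f)-\hat\mu_{q+1}(f)|>\delta$.*

*In (b) and (c), $f$ may depend on the marks when $q\ge p$.*

*Proof.* Part (c) is Hoeffding's inequality. Put $Z_{q,s}=\prod_{q\le u<s}\mu_u(Q_{u+1}1)$. The process
$$
s\longmapsto Z_{q,s}\,\mu_s(Q_{s,n}f),\qquad q\le s\le n,\tag{3.1}
$$
is a martingale with increments $Z_{q,s}(\mu_s-\hat\mu_s)(Q_{s,n}f)$, and $Z_{q,s}\le H^{s-q}$. By Azuma's inequality, for fixed $m$ and $\delta'$,
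$$
\mathbb P\big(|Z_{q,q+m}\,\mu_{q+m}(f)-\mu_q(Q_{q,q+m}f)|>\delta'\ \big|\ \mathcal F_q\big)\le 2e^{-cN}.\tag{3.2}
$$
This estimate does not use (H2).

For bounded $n$, apply (3.2) to $f$ and $1$ with $q=0$, and apply Hoeffding's inequality to $\mu_0$. This gives (a), again without (H2).

For a base function $f$ and large $n$, apply (3.2) to $f-\eta_n(f)$ and $1$, with $q=n-m'$ and $m'$ a large constant. By (H1) and (H2), outside a negligible event,
$$Z_{q,n}\ge c/2\qquad\text{and}\qquad Z_{q,n}|\mu_n(f)-\eta_n(f)|\le 2C\kappa^{m'}+\delta' .$$
This proves (a).

Applying (a) to the base functions $Q_{u+1}1$ shows that $Z_{q,q+m}$ is arbitrarily close to $1$ outside a negligible event. Then (b) follows from (3.2). ∎

**Corollary 3.2.** *A regular model satisfies (1.1).*

*Proof.* Put $f_q=Q_{q,n}(f-\eta_n(f))$, so that $\|f_q\|\le C\kappa^{n-q}$ and $\hat\mu_0(f_0)=0$. We have
$$\mu_q(f_q)=(\mu_q-\hat\mu_q)(f_q)+\mu_{q-1}(f_{q-1})/\mu_{q-1}(Q_q1).$$
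Outside a negligible event, the last $N\wedge n$ denominators exceed $\sqrt\kappa$. Then
$$|\mu_n(f_n)|\le C\kappa^{N/2}+\sum_{q\le n}\kappa^{-(n-q)/2}|(\mu_q-\hat\mu_q)(f_q)| .$$
By Hoeffding's inequality and the triangle inequality, the right side has sub-Gaussian norm at most $C/\sqrt N$. ∎

The next lemma says that, seen through the base, the marked particles are distributed like the whole population.

**Lemma 3.3.** *For $\delta>0$ there are $j\ge1$ and $\delta_1>0$ with the following property. If $\iota\le\delta_1$ and $q\ge p+j$, the event*
$$|\mu_q(g1_L)-\eta_q(g)\,\mu_q(h_q1_L)|>\delta$$
*is negligible for $g=h_q^2$, and also for $g=1$ when the marks are inherited. The same holds with $\hat\mu_q$ in place of $\mu_q$.*

*Proof.* At a marked state, (H1) gives $Q_{q-j,q}(g1_L)=\eta_q(g)h_{q-j}+O(\kappa^j)$. At an unmarked state, splitting according to the first marking time gives $Q_{q-j,q}(h_q1_L)\le H\iota$. For the stated functions $g$, and for $g=h_q$, it follows that
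$$\mu_{q-j}(Q_{q-j,q}(g1_L))=\eta_q(g)\,a_{q-j}+O(\kappa^j+\iota).$$
Now apply Lemma 3.1(b) and (c). ∎

## 4. A stochastic perturbation analysis of families

### 4.1. An angular expansion

Put
$$\theta_q=\frac{\mu_q(h_q1_L)}{\mu_q(h_q)},\qquad\hat\theta_q=\frac{\hat\mu_q(h_q1_L)}{\hat\mu_q(h_q)},$$
with $0/0=0$. Fix $\delta\le1/2$, and take $j$ and $\delta_1$ from Lemma 3.3. For $q>p$, let $\mathcal E_q\in\mathcal F_{q-1}$ be the event on which
$$
\mu_{q-1}(Q_q1)\ge\tfrac12,\qquad|\hat\mu_q(h_q)-1|\le\delta,\qquad|\hat\mu_q(h_q^2)-\sigma_q^2|\le\delta,
$$
and, if $q\ge p+j$, also $|\hat\mu_q(h_q^21_L)-\sigma_q^2\hat\mu_q(h_q1_L)|\le\delta$. Its complement is negligible when $\iota\le\delta_1$.

For $\psi\in C^2[0,1]$, define
$$
D_q=1_{\mathcal E_q}\,\psi'(\hat\theta_q)\,\frac{h_q(1_L-\hat\theta_q)}{\hat\mu_q(h_q)},\qquad
\Delta_q^2=[(\mu_q-\hat\mu_q)(h_q)]^2+[(\mu_q-\hat\mu_q)(h_q1_L)]^2 .
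$$
The functions $D_q$ are uniformly bounded, and $\hat\mu_q(D_q)=0$.

**Lemma 4.1.** *On $\mathcal E_q$, with implied constants depending only on $\psi$ and $H$,*
$$
\psi(\theta_q)-\psi(\theta_{q-1})=\mu_q(D_q)+O(\iota_q+\Delta_q^2).\tag{4.1}
$$
*If moreover $q\ge p+j$, then*
$$
\hat\mu_q(D_q^2)=\sigma_q^2\,\psi'(\hat\theta_q)^2\,\hat\theta_q(1-\hat\theta_q)+O(\delta).\tag{4.2}
$$

*Proof.* We have $\hat\theta_q=\mu_{q-1}(Q_q(h_q1_L))/\mu_{q-1}(h_{q-1})$. The denominator equals $\hat\mu_q(h_q)\mu_{q-1}(Q_q1)\ge1/4$. Hence $0\le\hat\theta_q-\theta_{q-1}\le4\iota_q$.

The map $(x,y)\mapsto\psi(x/y)$ has bounded second derivatives on the convex set $\{0\le x\le y,\ y\ge1/4\}$. Taylor's formula at $(\hat\mu_q(h_q1_L),\hat\mu_q(h_q))$ gives (4.1) when $\mu_q(h_q)\ge1/4$. Otherwise $\Delta_q^2\ge1/16$, and (4.1) holds because all its terms are bounded.

For (4.2), expand $(1_L-\hat\theta_q)^2=(1-2\hat\theta_q)1_L+\hat\theta_q^2$. ∎

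By Hoeffding's inequality, $\mathbb E(e^{cN\Delta_q^2}\mid\mathcal F_{q-1})\le2$ for some $c>0$. Therefore
$$
\mathbb P\Big(\sum_{p<q\le p+k}\Delta_q^2>\delta\Big)\le2^ke^{-c\delta N}.\tag{4.3}
$$

### 4.2. The upper bound

**Proposition 4.2.** *For $\theta\in(0,1]$ and $\gamma\in(0,1)$, there are $\delta_0\in(0,\theta/2)$ and $c,C>0$ with the following property. For all $p,k\ge0$, all markings with $\iota\le\delta_0$ and all $\Gamma\in\mathcal F_p$,*
$$
\mathbb P\big(\Gamma,\ a_p\le\delta_0,\ a_{p+k}\ge\theta-\delta_0\big)\le\mathbb P(\Gamma)\exp\Big(-\frac{(1-\gamma)NI(\theta)}{\tau_{p,k}+C}\Big)+C2^ke^{-cN}.
$$

*Proof.* Let $\gamma'=\gamma/3$ and $x=(1-\gamma')\arcsin\sqrt\theta$. Take
$$\psi(t)=\arcsin\sqrt{(t+s)/(1+2s)},$$
with $s>0$ so small that $\psi(\theta)-\psi(0)>x$. Then
$$\psi'(t)^2\,t(1-t)=\frac{t(1-t)}{4(t+s)(1-t+s)}\le\frac14 .$$
Choose $\delta$ small in terms of $\psi$, $\theta$ and $\gamma$, and then $\delta_0\le\min(\delta,\delta_1)$.

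Outside an event of probability at most $C2^ke^{-cN}$, three things hold:

- all the events $\mathcal E_q$, $p<q\le p+k$, occur;
- the sum in (4.3) is at most $\delta$;
- $\mu_p(h_p)$ and $\mu_{p+k}(h_{p+k})$ are within $\delta$ of $1$.

By (4.1), the inequalities $a_p\le\delta_0$ and $a_{p+k}\ge\theta-\delta_0$ then force $\sum_q\mu_q(D_q)\ge x$.

Given $\mathcal F_p$, this sum is a martingale whose increments, particle by particle, are bounded by $C/N$. By (4.2), its bracket is surely at most $((1+\gamma')\tau_{p,k}+C)/(4N)$, where $C$ accounts for the first $j$ steps. The one-sided Freedman inequality bounds the conditional probability by
$$\exp\Big(-\frac{2Nx^2}{(1+\gamma')\tau_{p,k}+C}\Big).$$
Finally, $(1-\gamma')^2/(1+\gamma')\ge1-\gamma$. ∎

### 4.3. The lower bound

In this subsection the marks are inherited. Call generation $q$ *balanced* if $1/2\le\mu_q(g)\le2$ for $g=h_q$ and for $g=Q_{q,q+m}1$, $m\le k$.

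Near $\theta=0$ and $\theta=1$, the additive error in (4.2) is too large. There we use the following lemma, proved in Appendix A.1.

**Lemma 4.3.** *Let $L'\in\{L,L^c\}$, $b\in(0,1]$ and $v_0,\dots,v_\ell\in(0,1/(100H^2)]$, with $\ell\le k$. Suppose that generation $q$ is balanced, $\mu_q(L')\le2v_0$ and $\mu_q(h_q1_{L'})\ge bv_0$. For $1\le i\le \ell$, draw generation $q+i$ from the law proportional to $(v_i/v_{i-1})^{1_{L'}}\hat\mu_{q+i}$.*

*Then, with probability at least $1-6\ell\exp(-cN/\sum_iv_i^{-1})$, where $c=c(b,H)$,*
$$
\mu_{q+i}(L')\le24Hv_i\quad(i\le\ell),\qquad\mu_{q+\ell}(h_{q+\ell}1_{L'})\ge bv_\ell/5 .\tag{4.4}
$$
*If generation $q+i-1$ is balanced and satisfies the first bound in (4.4), the conditional relative entropy of step $i$ is at most $96H^2N(v_i-v_{i-1})^2/v_{i-1}$. The sampling density is then at most $2\max(1,v_i/v_{i-1})$.*

**Proposition 4.4.** *Let $\theta,c_0,p,k$ be as in Theorem 1.4. Let $\Gamma\in\mathcal F_p$ satisfy $\log\mathbb P(\Gamma)=o(N)$, with $h_p(\xi_p^1)\ge c_0$ on $\Gamma$. Let $\Xi\subset E^2$ satisfy $M_q(x,\{y:(x,y)\in\Xi\})\le N^{-4}$ for all $q,x$.*

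*Let $\Omega$ be the event that $\Gamma$ occurs, that at least a fraction $\theta$ of generation $p+k$ descends from $\xi_p^1$, and that no parent–child pair between times $p$ and $p+k$ lies in $\Xi$. Then*
$$
-\log\mathbb P(\Omega)\le(1+o(1))\Big(\frac{NI(\theta)}{\tau_{p,k}}-\log\mathbb P(\Gamma)\Big).
$$

*Proof.* Mark $\xi^1_p$ and its descendants. We construct a probability $\tilde{\mathbb P}$ with $\tilde{\mathbb P}(\Omega)\to1$, and use the entropy inequality
$$
\tilde{\mathbb P}(\Omega')\log\frac1{\mathbb P(\Omega')}\le\operatorname{Ent}(\tilde{\mathbb P}\,|\,\mathbb P)+\log2,\tag{4.5}
$$
valid for every event $\Omega'$.

On $\mathcal F_p$, let $\tilde{\mathbb P}=\mathbb P(\cdot\mid\Gamma)$. This costs an entropy $-\log\mathbb P(\Gamma)$. Later particles remain conditionally independent, but their laws are multiplied by densities that depend on their positions and marks.

Each step below operates under conditions on the past. These include the balance of every generation from $p$ on, the bounds (4.4), and the conclusions of the earlier steps. At the first violation we return for good to the original dynamics. The entropy bounds therefore hold surely, and they add up by the chain rule. Their sum will be $o(N)$. By (4.5), a union of polynomially many negligible events then has $\tilde{\mathbb P}$-probability $o(1)$. This covers the failure of balance, of the events $\mathcal E_q$, and of the estimates in Lemma 3.3.

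Fix a small $\gamma>0$ and put
$$\ell=\lfloor\gamma k\rfloor,\qquad\alpha=\frac1N\Big\lceil\frac{\gamma N}{k\log N}\Big\rceil .$$
Below, $c$ and $C$ do not depend on $\gamma$, and "typically" means with $\tilde{\mathbb P}$-probability $1-o(1)$.

*Step 1: seeding.* Let $c_1=c_0/(2H)$. Since $Q_{p+1}h_{p+1}(\xi^1_p)\ge c_0$, we have $Q_{p+1}(\xi_p^1,\{h_{p+1}\ge c_1\})\ge c_1$. Hence the set $L\cap\{h_{p+1}\ge c_1\}$ has $\hat\mu_{p+1}$-measure at least $c_1/(HN)$.

Condition the first $\alpha N$ particles of generation $p+1$ to lie in this set. The cost is at most $\alpha N\log(HN/c_1)\le3\gamma N/k$ for large $N$. The expected number of other marked particles is at most $2H$, while $\alpha N\to\infty$. So typically $\mu_{p+1}(L)\le2\alpha$ and $a_{p+1}\ge c_1\alpha$.

*Step 2: leaving the boundary.* Apply Lemma 4.3 with $L'=L$, $b=c_1$ and $\sqrt{v_i}=\sqrt\alpha+i\gamma^2/\ell$.

Since $k\ge c_0\log N$, we have $\sqrt\alpha\ge\gamma^2/\ell$ for small $\gamma$. Thus $v_i\le4v_{i-1}$ and $(v_i-v_{i-1})^2/v_{i-1}\le9\gamma^4/\ell^2$. The cost is at most $C\gamma^3N/k$.

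Also $\sum_iv_i^{-1}\le2k^2\log N\le N^{1-c_0}$. So at time $q_1=p+1+\ell$ we typically have $c\gamma^4\le\theta_{q_1}\le C\gamma^4$.

*Step 3: the main phase.* Define the target $\theta'$ and the final time $q_2$ by
$$(\theta',q_2)=(\theta+\gamma^4,\ p+k)\ \text{ if }\theta<1,\qquad(\theta',q_2)=(1-\gamma^4,\ p+k-\ell)\ \text{ if }\theta=1 .$$
Choose $s>0$ with $[c\gamma^4,\theta']\subset(s,1-s)$. Choose a strictly increasing $\psi\in C^2[0,1]$ equal to $\arcsin\sqrt{\cdot}$ on $[s,1-s]$. Put
$$
\tau'=\tau_{q_1,\,q_2-q_1}\ge(1-C\gamma)\tau_{p,k},\qquad t=\frac{4(\psi(\theta')-\psi(\theta_{q_1}))}{\tau'}=O(1/k).
$$
For $q_1<q\le q_2$, draw generation $q$ from $(1+tD_q)\hat\mu_q$, as long as $\mathcal E_q$ holds and $\theta_{q-1}\in[s,1-s]$. The precision $\delta$ in $\mathcal E_q$ is chosen after $\gamma$, and the $O(\cdot)$ terms in this step may depend on $\gamma$.

Here $\hat\theta_q=\theta_{q-1}$, so (4.2) gives $\hat\mu_q(D_q^2)=\sigma_q^2/4+O(\delta)$. The entropy per particle is $t^2\hat\mu_q(D_q^2)/2+O(t^3)$. The cost of this step is therefore at most
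$$
(1+O(\delta)+o(1))\frac{Nt^2\tau'}8\le(1+O(\delta)+o(1))\frac{NI(\theta')}{\tau'} .
$$

Under $\tilde{\mathbb P}$, the variable $\mu_q(D_q)$ has conditional mean $t\hat\mu_q(D_q^2)$ and conditional variance $O(1/N)$. The conditional mean of $\Delta_q^2$ is $O(t^2+1/N)$, and $k(t^2+1/N)\to0$. By (4.1) and the inequalities of Doob and Markov, typically
$$
\psi(\theta_q)=\psi(\theta_{q_1})+\frac t4\,\tau_{q_1,\,q-q_1}+O(\delta)
$$
for all the modified generations $q$.

For small $\delta$, this keeps $\theta_q$ in $[s,1-s]$. So the phase typically runs to its end, with $|\theta_{q_2}-\theta'|\le\gamma^4/4$. By Lemmas 3.1 and 3.3, typically $|\mu_{q_2}(L)-\theta'|\le\gamma^4/2$. If $\theta<1$, the family has reached the required size.

*Step 4: fixation, when $\theta=1$.* Apply Lemma 4.3 from time $q_2$, with $L'=L^c$, $b=1/4$ and $\sqrt{v_i}=\gamma^2(1-i/\ell)$ for $i\le\ell-1$. Here $\sum_iv_i^{-1}\le2\ell^2/\gamma^4$, and the cost is at most $C\gamma^3N/k$.

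Typically, $\hat\mu_{p+k}(L^c)\le C\gamma^4/\ell^2$ afterwards. Condition every particle of the last generation to be marked. This costs at most $CN/\ell^2=o(N/k)$.

*Conclusion.* All the densities used are at most $CN$. A parent–child pair in $\Xi$ therefore occurs with $\tilde{\mathbb P}$-probability at most $CkN^{-2}$. Hence $\tilde{\mathbb P}(\Omega)\to1$. Since $\tau_{p,k}\le Hk$, the total entropy is at most
$$
-\log\mathbb P(\Gamma)+\frac N{\tau_{p,k}}\Big(\frac{1+O(\delta)+o(1)}{1-C\gamma}\,I(\theta')+C\gamma\Big).
$$
Apply (4.5), and let $N\to\infty$, then $\delta\to0$, then $\gamma\to0$. ∎

*Proof of Theorem 1.4.* For the upper bound, mark the descendants of one particle of generation $p$. Then $a_p\le H/N$. By Lemma 3.3, $\mu_{p+k}(L)\ge\theta$ implies $a_{p+k}\ge\theta-\delta_0$ outside a negligible event. Apply Proposition 4.2 and sum over the $N$ possible ancestors. The factor $N$ and the term $2^ke^{-cN}$ do not matter in the given range of $k$.

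For the lower bound, take $\Gamma=\{h_p(\xi_p^1)\ge1/4\}$. Exchangeability and Lemma 3.1(a) give $\mathbb Eh_p(\xi^1_p)\to1$, so $\mathbb P(\Gamma)\ge c$. Decrease $c_0$ if necessary, and apply Proposition 4.4 with $\Xi=\emptyset$. ∎

## 5. Uniform deviation estimates

### 5.1. A general upper bound

In the next statement, $F_k$ contains the states that may still be remembered $k$ steps later.

**Proposition 5.1.** *Let $F_k\subset E$ satisfy $\eta_0(F_k)\to0$ and*
$$
\sum_k\ \sup_n\sup_{x\notin F_{k+1}}Q_n(h_n1_{F_k})(x)<\infty,\tag{5.1}
$$
$$
\sup_n\ \sup_{x\notin F_k}\ \sup_{\|f\|\le1}|Q_{n,n+k}(f-\eta_{n+k}(f))(x)|\longrightarrow0\quad(k\to\infty).\tag{5.2}
$$
*Put $\pi_N(k)=\sup_n\mathbb P(\mu_n(F_k)>0)$. For $\varepsilon,\gamma\in(0,1)$ there are $c,C>0$ such that, for all integers $K\ge C$,*
$$
\Pi_N(\varepsilon)\le\pi_N(K)+\sum_{k=1}^K\pi_N(k)\exp\Big(-\frac{(1-\gamma)NI(\varepsilon)}{\bar\sigma^2k}\Big)+C3^Ke^{-cN}.
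$$

*Proof.* Take $\delta_0$ from Proposition 4.2, with parameters $\varepsilon$ and $\gamma/2$. Let $m$ be a large constant. Times $n\le m$ are covered by Lemma 3.1(a), so let $n>m$.

Put $\bar f=f-\eta_n(f)$, so that $|\bar f|\le1$. On $F_m$ we have $|Q_{n-m,n}\bar f|\le h_{n-m}+C\kappa^m$. Off $F_m$, this function is small by (5.2). By Lemma 3.1(b), outside a negligible event, $|\mu_n(\bar f)|>\varepsilon$ implies
$$
\mu_{n-m}(h_{n-m}1_{F_m})\ge\varepsilon-\delta_0>0 .\tag{5.3}
$$

On the event (5.3), let $k$ be the largest integer in $[m,K\wedge n]$ such that $\Gamma_k=\{\mu_{n-k}(F_k)>0\}$ occurs. The case $k=K$ has probability at most $\pi_N(K)$.

If $k<K$, then either $k=n$ or generation $n-k-1$ avoids $F_{k+1}$. In the first case use $\eta_0(F_k)\to0$, and in the second use (5.1). With Lemma 3.1, both give $\mu_{n-k}(h_{n-k}1_{F_k})\le\delta_0$ outside a negligible event, provided $m$ is large.

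For each fixed $k$, start a marking at $p=n-k$, with $F^{(q)}=F_{n-q}$ for $p\le q\le n-m$. At time $p$, mark exactly the particles in $F_k$. By (5.1), $\iota\le\delta_0$ for large $m$. On the event under study, $a_p\le\delta_0$, and $a_{n-m}\ge\varepsilon-\delta_0$ by (5.3).

Apply Proposition 4.2 with $\Gamma=\Gamma_k$. For large $m$, we have $\tau_{p,k-m}+C\le(1+\gamma/2)\bar\sigma^2k$ for all $p$ and all $k\ge m$. Summing over $k$ ends the proof. ∎

### 5.2. Proof of Theorem 1.2

Write $x=x^o+x^u$, with $x^u\in\mathcal U$ and $x^o\in\mathcal U^\perp$. Let $|\cdot|_*$ be a Euclidean norm for which $A$ is a strict contraction, and put $m_n=\max_i|\xi^i_n|_*$.

Each particle is the image of its parent under $A$ plus a noise, and all these noises are independent with law $\mathcal N(0,R)$. The maximum of $N$ of their norms has sub-Gaussian norm at most $C\sqrt{\log N}$, for $N\ge2$. Summing a geometric series gives
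$$
\sup_n\mathbb P(m_n>t)\le2\exp(-ct^2/\log N).\tag{5.4}
$$
The following lemma is proved in Appendix A.2.

**Lemma 5.2.** *The map $x\mapsto x^o$ makes (1.2) an extension of a regular model. The sequence $(\eta_n)$ is tight, and*
$$
e^{-C(1+|x^o|^2)}\le h_n(x)\le Ce^{-c|x^o|^2}.\tag{5.5}
$$
*For $k\ge1$ and $\|f\|\le1$,*
$$
|Q_{n,n+k}(f-\eta_{n+k}(f))(x)|\le C(\kappa^k+|A^kx^u|).\tag{5.6}
$$

If $\varrho=0$, then $A^kx^u=0$ for $k\ge d$. So (2.1) holds on the whole of $\mathbb R^d$, the model itself is regular, and Corollary 3.2 applies. Suppose now that $\varrho>0$.

*Upper bound.* Fix $\varrho<s'<s<1$, and a norm $|\cdot|_s$ on $\mathcal U$ with $|Aw|_s\le s'|w|_s$. Put
$$F_k=\{x:\ |x^u|_s>s^{-k}\}.$$
Off $F_k$ we have $|A^kx^u|\le C(s'/s)^k$, so (5.6) gives (5.2).

A move from $x\notin F_{k+1}$ into $F_k$ with noise $W$ requires $|x^o|+|W|\ge cs^{-k}$. If $|x^o|\ge cs^{-k}/2$, bound $Q_n(h_n1_{F_k})(x)$ by $h_{n-1}(x)$ and use (5.5). Otherwise use the Gaussian tail of $W$. In both cases the $k$th term of (5.1) is at most $C\exp(-cs^{-2k})$.

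Take $K=\lceil\log(\sqrt N\log N)/\log(1/s)\rceil$. By (5.4), $\pi_N(K)\le2e^{-cN\log N}$. Proposition 5.1, with $\pi_N(k)\le1$, gives
$$
\limsup_N\frac{\log N}N\log\Pi_N(\varepsilon)\le-(1-\gamma)\,\frac{2\log(1/s)\,I(\varepsilon)}{\bar\sigma^2}.
$$
Let $\gamma\downarrow0$ and $s\downarrow\varrho$.

*Lower bound.* Fix $\theta\in(\varepsilon,1)$ and $\gamma\in(0,1/4)$, and put
$$k=\big\lfloor(\tfrac12-2\gamma)\log N/\log(1/\varrho)\big\rfloor .$$
Choose $p\ge1$ with $\tau_{p,k}\ge\bar\sigma^2k-C$. The operator norm of $A^k$ on $\mathcal U$ is at least $\varrho^k$. So there is $w\in\mathcal U$ with $|w|=N^{1/2-\gamma}$ and $|A^kw|\ge N^\gamma$.

Let $\Gamma=\{|\xi_p^1-w|\le1\}$. By (5.5), $h_p(\xi_p^1)\ge c$ on $\Gamma$. By (5.4) and the form of the Gaussian density,
$$-\log\mathbb P(\Gamma)\le CN^{1-2\gamma}=o(N/\log N).$$

Apply Proposition 4.4 with $\Xi=\{(x,y):|y-Ax|>\log N\}$. On $\Omega$, every descendant of $\xi_p^1$ in generation $p+k$ has norm at least $N^\gamma-C\log N$.

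By tightness, there is a fixed ball whose complement has $\eta_n$-measure less than $\theta-\varepsilon$ for all $n$. For large $N$, the indicator of this complement has an error larger than $\varepsilon$ on $\Omega$. Hence
$$\log\Pi_N(\varepsilon)\ge-(1+o(1))\frac{NI(\theta)}{\bar\sigma^2k}.$$
Let $\gamma\downarrow0$ and $\theta\downarrow\varepsilon$. ∎

### 5.3. Proof of Theorem 1.3

By (T3), $c\sqrt N\le\Lambda_N\le CN/\log N$. Given the genealogy and the base positions, the second coordinates evolve along each ancestral line as a stationary chain with kernel $P$.

*Upper bound.* Put $F_k=\{T>(1-\gamma)k\}$. Condition (5.1) follows from (T1) with $t=(1-\gamma)(k+1)$.

To check (5.2), apply (T1) repeatedly with $\gamma/2$. A chain started outside $F_k$ enters $\{T\le t_0\}$ within $1+k(1-\gamma)/(1-\gamma/2)$ steps, with probability at least $1-C/t_0$. The number of remaining steps tends to infinity with $k$. By (T2),
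$$\sup_{T(z)\le(1-\gamma)k}\|P^k(z,\cdot)-\nu\|_{\rm tv}\longrightarrow0 .$$
Together with (H1), this gives (5.2).

Moreover, $\pi_N(k)\le Ne^{-J((1-\gamma)k)}$. Take $K=\lceil N^{1/(1+r/2)}\rceil$, so that $K=o(N)$ and $J((1-\gamma)K)\ge N$ for large $N$. Proposition 5.1 gives
$$\Pi_N(\varepsilon)\le N^2e^{-(1-\gamma)^2\Lambda_N}+Ce^{-cN}.$$

*Lower bound.* Choose $t=t(N)$ at which the expression defining $\Lambda_N$ is at most $\Lambda_N+1$. Then $t\ge c\log N$.

Choose $c_0>0$ with $(1+r)(1/2-c_0)>1/2+c_0$. If $t>N^{1/2-c_0}$, replace it by $N^{1/2-c_0}$. This adds at most $O(N^{1/2+c_0})$ to the expression, which in that case is $o(\Lambda_N)$ by (T3).

Put $k=\lfloor t/(1+2\gamma)\rfloor$, fix $\theta\in(\varepsilon,1)$, and choose $p$ with $\tau_{p,k}\ge\bar\sigma^2k-1$. By Theorem 1.4,
$$\mathbb P(\Theta_{p,k}\ge\theta)\ge\exp\{-(1+o(1))NI(\theta)/(\bar\sigma^2k)\}.$$
Given the genealogy, the ancestor of a largest family satisfies $T>t$ with probability $e^{-J(t)}$. In that case, by (T1), each of its descendants at time $p+k$ lies in $\{T\ge\gamma k\}$ with probability $1-O(1/k)$. By Markov's inequality, a fraction $1-o(1)$ of the family does so with probability $1-o(1)$.

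Since $\nu(T\ge\gamma k)\to0$, we obtain
$$-\log\Pi_N(\varepsilon)\le J(t)+(1+o(1))\frac{NI(\theta)}{\bar\sigma^2k}.$$
Let $\gamma\downarrow0$ and $\theta\downarrow\varepsilon$. ∎

## Appendix

### A.1. Proof of Lemma 4.3

Shift time so that $q=0$. The modified system is a genetic particle model with kernels $\tilde Q_i(x,dy)=Q_i(x,dy)(v_i/v_{i-1})^{1_{L'}(y)}$. Since the marks are inherited,
$$\tilde Q_{i,m}g=Q_{i,m}\big(g\,(v_m/v_i)^{1_{L'}}\big).$$

Consider its martingales (3.1), namely $X_i=Z_i\mu_i(\tilde Q_{i,m}g)$ for $i\le m$, where $1\le m\le\ell$ and $g\in\{1,\,1_{L'},\,h_m1_{L'}\}$. Attach the scale $\lambda=1$ to $g=1$, and the scale $\lambda=v_m$ to the other two functions. In all cases $0\le\tilde Q_{i,m}g\le H\lambda/v_i$.

For $g=1$, we have
$$X_0=\mu_0(Q_{0,m}1)+(v_m/v_0-1)\,\mu_0(1_{L'}Q_{0,m}1)\in[1/4,3].$$
For the other two functions, $X_0\le2Hv_m$. For $g=h_m1_{L'}$, also $X_0\ge bv_m$.

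Stop as soon as one of these $3\ell$ martingales has moved by more than $b\lambda/8$ from its initial value. The variable $Z_i$ is the value at time $i-1$ of the martingale with $(m,g)=(i,1)$. Hence $1/8\le Z_i\le4$ up to and including the stopping time.

Up to that time, each particle of step $i$ contributes an increment bounded by $4H\lambda/(Nv_i)$. The conditional variance of the whole step is at most
$$\frac{Z_i}N\cdot\frac{H\lambda}{v_i}\cdot X_{i-1}\le\frac{C\lambda^2}{Nv_i}.$$
By Freedman's inequality, stopping occurs with probability at most $6\ell\exp(-cN/\sum_iv_i^{-1})$. If it does not occur, dividing $X_m$ by $Z_m$ gives (4.4).

For the last assertions, put $u=\hat\mu_i(L')$ and $\rho=v_i/v_{i-1}$. Then $u\le2H\mu_{i-1}(L')\le48H^2v_{i-1}\le1/2$. The sampling density is $\rho^{1_{L'}}/(1+(\rho-1)u)$, which is at most $2\max(1,\rho)$. It changes the mass of $L'$ by at most $u|\rho-1|$. The relative entropy per particle is at most the $\chi^2$-divergence, hence at most $2u(\rho-1)^2$. ∎

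### A.2. Gaussian semigroups: proof of Lemma 5.2

We use the following result of Whiteley [14, Propositions 1 and 2, Theorem 1]. Let $V\ge1$ be unbounded, with $\eta_0(e^V)<\infty$. Suppose that, for some $\delta>0$ and every sufficiently large sublevel set $D$ of $V$, the following hold uniformly in $n$:

- $G_{n-1}M_n(e^V)\le\exp((1-\delta)V+b_D1_D)$;
- for $x\in D$, the restriction of $G_{n-1}(x)M_n(x,\cdot)$ to $D$ lies between two positive multiples of a fixed probability measure, which charges each of these sublevel sets contained in $D$.

Then $\sup_n\eta_n(e^V)<\infty$, $\inf_n\eta_n(G_n)>0$, and
$$
|Q_{p,n}(f-\eta_n(f))|\le C\kappa^{n-p}e^V\|f\| .\tag{A.1}
$$
In the model (1.2), these hypotheses hold for $V=1+\epsilon|x|_*^2$ with any small $\epsilon>0$. The first is a Gaussian integral. The second holds with normalized Lebesgue measure, because $(y_n)$ is bounded. In particular, $(\eta_n)$ is tight and $\sup_n\|Q_n1\|<\infty$.

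**Proof of (H1), (5.5) and (5.6).** We have $A\mathcal U\subset\mathcal U\subset\ker B$, so $x\mapsto x^o$ does define a base model. Since $\sum_{j<d}|BA^jx|^2\ge c|x^o|^2$ and $(y_n)$ is bounded, a Gaussian integral gives
$$Q_{p,p+d}1(x)\le Ce^{-c|x^o|^2}.$$
By the Cauchy–Schwarz inequality, $Q_{p,p+d}(e^V)$ is then bounded on $\mathcal U^\perp$, uniformly in $p$, if $\epsilon$ is small.

Using (A.1) from time $p+d$ on, we obtain the bound in (2.1) at all points of $\mathcal U^\perp$. This proves (H1) for the base. The inequality $h_p\le HQ_{p,p+d}1$ gives the upper bound in (5.5).

The measure $Q_{n,n+k}(x,\cdot)$ is the translate of $Q_{n,n+k}(x^o,\cdot)$ by $A^kx^u$. It is a mixture of Gaussian laws with covariance $R$, and its mass is at most $H$. The translation therefore changes it by at most $C|A^kx^u|$ in total variation. This proves (5.6).

The measures $\eta_{n+1}$ are tight and have uniformly bounded densities. Also $\eta_{n+1}(h_{n+1})=1$ and $h_{n+1}\le H$. So the Lebesgue integral of $h_{n+1}$ over some fixed ball is at least $c$. Since $h_n(x)=h_n(x^o)\ge G_n(x^o)M_{n+1}h_{n+1}(x^o)$, the lower bound in (5.5) follows.

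**Proof of (H2).** Call a time $n$ *safe* if $\mu_n(h_n)\ge1/4$. Choose $j$ such that $\|Q_{q,q+m}1-h_q\|\le1/8$ for all $q$ and all $m\ge j$.

We first show that safety persists. Let $q$ be safe and $j\le m\le2j$. Apply (3.2) to $h_{q+m}$ and $1$, with $\delta'=1/16$. Outside a negligible event,
$$\mu_{q+m}(h_{q+m})\ge\frac{\mu_q(h_q)-1/16}{\mu_q(h_q)+3/16}\ge\frac14 .$$
Times $n\le2j$ are safe outside a negligible event, by the part of Lemma 3.1(a) that does not use (H2). Chaining these estimates gives, for $n\ge q+j$,
$$
\mathbb P(q\text{ safe},\ n\text{ unsafe})\le C(n-q)e^{-cN}.\tag{A.2}
$$
It also gives $\mathbb P(n\text{ unsafe})\le C(n+1)e^{-cN}$ for every $n$.

Next we show that safety is regained. Condition on $\mathcal F_p$, and let $\zeta$ be the first $i\ge0$ such that $p+ij$ is safe. At an unsafe time $q$,
$$\mathbb E(Z_{q,q+j}\mid\mathcal F_q)=\mu_q(Q_{q,q+j}1)\le1/2 .$$
Hence $\mathbb E(Z_{p,p+ij}1_{\zeta\ge i}\mid\mathcal F_p)\le2^{-i}$. The martingale property of (3.1) yields
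$$
\mu_p(h_p)=\mathbb E\big(Z_{p,p+ij}\,\mu_{p+ij}(h_{p+ij})\mid\mathcal F_p\big)\le H2^{-i}+H^{ij+1}\,\mathbb P(\zeta<i\mid\mathcal F_p).
$$
Take $i=\lceil\log_2(2H/\mu_p(h_p))\rceil$. If $\mu_p(h_p)\ge N^{-C}$, this shows that a safe time occurs within $C'\log N$ steps with probability at least $N^{-C'}$.

Start now from any configuration with $m_p\le N$. Since $A$ is a contraction, after $C\log N$ steps all the particles have norm at most $C\sqrt{\log N}$, with probability at least $1/2$. By (5.5), the mean of $h$ is then at least $N^{-C}$. So a block of $C_1\log N$ steps that starts with $m_p\le N$ contains a safe time with conditional probability at least $N^{-C_1}$.

Consider $\lceil N^{C_1+1}\rceil$ consecutive blocks ending at time $n-j$. By (5.4), the probability that none of them contains a safe time is at most $e^{-N}+N^C\exp(-cN^2/\log N)$. Summing (A.2) over the times in these blocks gives $\mathbb P(n\text{ unsafe})\le N^Ce^{-cN}$.

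If $n$ is too small to contain the blocks, the bound stated after (A.2) gives the same conclusion. Decreasing $c$ absorbs the polynomial factor, and (H2) follows. ∎

### A.3. The Langevin chain

Let $F(z)=z-a\operatorname{sign}(z)|z|^{\beta-1}$ and $V(z)=e^{s|z|^\beta}$. The inequality $|1+x|^\beta\le1+\beta x+\beta x^2/2$ gives, as $|z|\to\infty$,
$$\log\frac{PV(z)}{V(z)}\le\Big(-s\beta a+\frac{s^2\beta^2}2+o(1)\Big)|z|^{2\beta-2}.$$
For $0<s<2a/\beta$, the right side tends to $-\infty$. The transition density is positive and continuous. By Harris' theorem, there is an invariant law $\nu$ with $\nu(V)<\infty$, and $P^k(z,\cdot)\to\nu$ in total variation, uniformly on bounded sets.

For a lower bound on the tail of $\nu$, start from a fixed interval far to the right. At each step, force the noise into $[2az^{\beta-1},2az^{\beta-1}+1]$, where $z$ is the current position. The chain advances by $(1+o(1))az^{\beta-1}$, at a logarithmic cost $(1+o(1))2a^2z^{2\beta-2}$. Summing these costs, and using $\nu(V)<\infty$ for the opposite bound, we get
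$$-\log\nu(|z|>u)\sim\frac{2a}\beta\,u^\beta .$$

Put $T(z)=|z|^{2-\beta}/(a(2-\beta))$. Then (T2) holds, and so does (T3), because $\beta/(2-\beta)>1$.

For large $u$, we have $|F(z)|\le F(u)$ when $|z|\le u$, and $|F(z)|\ge F(u)$ when $|z|\ge u$. Moreover,
$$T\big(F(u)\pm\gamma au^{\beta-1}/2\big)=T(u)-1\pm\gamma/2+o(1).$$
So (T1) follows from the Gaussian tail of the noise.

Finally, put $X=N\arcsin^2(\sqrt\varepsilon)/\bar\sigma^2$. Then
$$\Lambda_N\sim\min_{u>0}\Big\{\frac{2a}\beta u^\beta+2a(2-\beta)Xu^{\beta-2}\Big\}.$$
The minimum is attained at $u=(2-\beta)\sqrt X$, which gives (2.2). ∎

## References

[1] Caffarel, M., Del Moral, P. and de Montella, L. (2024). On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

[2] Dawson, D. and Feng, S. (1998). Large deviations for the Fleming–Viot process with neutral mutation and selection. arXiv:math/9809203.

[3] Del Moral, P. and Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

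[4] Del Moral, P., Gerber, M. and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283.

[5] Del Moral, P. and Guionnet, A. (1998). Large deviations for interacting particle systems: Applications to non-linear filtering. *Stochastic Process. Appl.* **78** 69–95.

[6] Del Moral, P. and Rio, E. (2011). Concentration inequalities for mean field particle models. *Ann. Appl. Probab.* **21** 1017–1052.

[7] Douc, R., Moulines, E. and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* **24** 1767–1802.

[8] Fisher, R. A. (1930). *The Genetical Theory of Natural Selection.* Clarendon Press, Oxford.

[9] Forien, R., Schertzer, E., Talyigás, Z. and Tourniaire, J. (2025). Stochastic neutral fractions and the effective population size. arXiv:2502.05062.

[10] Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

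[11] Journel, L. and Rousset, M. (2024). The particle approximation of quasi-stationary distributions: Concentration bounds in the uniform case. arXiv:2412.15820.

[12] Koskela, J., Jenkins, P. A., Johansen, A. M. and Spanò, D. (2024). Genealogical processes of sequential Monte Carlo methods and other non-neutral population models under rapid mutation. arXiv:2406.16465.

[13] Schied, A. (1997). Geometric aspects of Fleming–Viot and Dawson–Watanabe processes. *Ann. Probab.* **25** 1160–1179.

[14] Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23** 2500–2537.
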